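# Counting minimal contradictory components in supercritical random 2-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $c>1$. We prove that a random 2-SAT formula with $n$ variables and $m\sim cn$ clauses has, with high probability, $\exp(s(c)n+o(n))$ minimal contradictory components, that is, minimally unsatisfiable subformulae. The constant $s(c)>0$ is the integral of $\log_+|z|^2$ against the limiting eigenvalue distribution of a sparse random digraph. We refine the count by size and excess. The largest excess is asymptotic to $s(c)n/\log n$. Below any fixed fraction of this bound, any one prescribed minimal kernel, cubic or not, occurs with high probability. The fraction of the variables contained in a largest minimal component tends to the mass of the eigenvalue distribution away from the origin.

**keywords.** 2-SAT, minimal unsatisfiability, excess, kernels, matchings, sparse random matrices

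## 1 Introduction

### 1.1 Obstructions to satisfiability

A uniformly random 2-CNF $F_{n,m}$ with $n$ variables and $m\sim cn$ clauses is satisfiable with high probability if $c<1$, and unsatisfiable with high probability if $c>1$ [7, 12]. The transition takes place in the window $m=n(1+\mu n^{-1/3})$ [5]. Satisfiable formulae were enumerated in [9], and Ravelomanana [21] recently found the limiting probability of satisfiability inside the window.

Dovgal [8] approached the transition through its obstructions. He considered the number $\xi$ of minimal contradictory components and split it as $\xi=\sum_r\xi_r$ according to their excess. Just below the window he found that contradictions are rare and typically have cubic kernels.

We ask what happens to the same random variables above the threshold. How many minimal reasons for unsatisfiability does a formula have? How large and how complicated can one of them be, and which kernels occur?

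The answers are given by the limiting eigenvalue distribution $\nu_c$ of a random digraph with mean out-degree $c$. Its existence was proved by Sah, Sahasrabudhe and Sawhney [22]. For every fixed $c>1$ we show that, in probability,
$$
\frac{\log \xi}{n}\to s(c):=\int\log_+|z|^2\,d\nu_c(z),
\qquad
\frac{\log n}{n}\max\{r:\xi_r>0\}\to s(c).
$$
We also show that a largest minimal component has $(1-\nu_c(\{0\}))n+o(n)$ variables. The first moment does not predict these values: as $c\downarrow1$ it gives a rate of order $(c-1)^2$, whereas $s(c)$ has order $(c-1)^3$.

We know of no earlier determination of these quantities. The snakes of Chvátal and Reed [7] are unsatisfiable subformulae of sublinear size. Scott and Sorkin [23] study minimal unsatisfiable subformulae of random $k$-CNFs for $k\ge3$, below the pure literal threshold. On the deterministic side, Abbasizanjani and Kullmann [1] classified all minimally unsatisfiable 2-CNFs, and we rely on their result. Kullmann and Clewer [17] study simple minimal subformulae of a given 2-CNF.

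The closest random problems concern long cycles. Marinari and Semerjian [19] predicted their number in sparse random graphs by the cavity method. Anastos and Frieze [3] proved a scaling limit for the longest cycle of a sparse random digraph when $c$ is large. The recent preprint [24] on longest cycles in random graphs joins paths in the same way as our Lemma 5. From Abért, Csikvári, Frenkel and Kun [2] we borrow the matching measure, and the idea of controlling nearly perfect matchings by short augmenting paths.

### 1.2 Definitions

**Definition 1 (Formulae and paths).** A formula is a set of clauses, each on two distinct variables. The implication $x\to y$ stands for the clause $\bar x\vee y$. A *path* or *cycle* of a formula is a directed path or cycle of implications whose literals have distinct variables. A *path system* is a set of paths on disjoint sets of variables. The *distance* between two sets of clauses or edges is the size of their symmetric difference.

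**Definition 2 (Minimal contradictory components).** A *minimal contradictory component* is an unsatisfiable subformula all of whose proper subformulae are satisfiable. Its *excess*, also called deficiency, is its number of clauses minus its number of variables. For $I\subseteq[0,1]$, let $\xi_r(I)$ count those of excess $r$ whose number of variables lies in $nI$.

This agrees with the definition in [8], since a formula is unsatisfiable exactly when its implication digraph has a nonempty contradictory subgraph.

Let $A_n$ be an $n\times n$ matrix with independent Bernoulli$(c/n)$ entries, where $c>1$. We use the following result of [22, Theorem 1.1 and Sections 11, 13, 15]; see also [6, Lemma 4.3]. The empirical distributions of the eigenvalues of $A_n$ and of the singular values of $A_n-z$ converge in probability to deterministic laws $\nu_c$ and $\pi_{c,z}$, and
$$
\int\log|z-\zeta|\,d\nu_c(\zeta)=\int\log\sigma\,d\pi_{c,z}(\sigma)\quad\text{for almost every }z\in\mathbb C. \tag{1.1}
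$$
Schur's inequality gives $\int|z|^2d\nu_c\le c$.

**Definition 3 (Spectral profile).** Let $\rho_c:(0,1)\to[0,\infty)$ be the nonincreasing rearrangement of $|z|$ under $\nu_c$. Put
$$
\alpha(c)=1-\nu_c(\{0\}),\qquad S_c(a)=\int_0^a\log\rho_c(u)^2\,du,\qquad U_c(y)=\int\log\max(y,|z|^2)\,d\nu_c(z).
$$

The function $S_c$ is concave and upper semicontinuous. It is continuous on $[0,\alpha(c)]$, equals $-\infty$ beyond $\alpha(c)$, and has maximum $s(c)$. Directly from the definitions,
$$
U_c(y)=\max_{0\le a\le1}\,[S_c(a)+(1-a)\log y],\qquad S_c(a)=\inf_{y>0}\,[U_c(y)-(1-a)\log y]. \tag{1.2}
$$

We write $F(c)$ for the formula containing each clause independently with probability $p=(c+o(1))/2n$. We write $D(c)$ for the loopless digraph on $n$ vertices containing each arc independently with probability $c/n$. The abbreviation whp means "with probability tending to one".

One counting fact is used repeatedly. A set of size $O(n)$ has at most $e^{\varepsilon'n}$ subsets within distance $\varepsilon n$ of a given set, where $\varepsilon'\to0$ with $\varepsilon$.

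### 1.3 Structure of the paper

Section 2 describes the minimal kernels and encodes path systems as matchings. Section 3 counts these matchings and develops two sprinkling tools. The main one, Lemma 6, shows that a family of $n^{q}$ path systems is large enough to close about $q$ cycles.

The main results are in Section 4. Theorem 1 bounds the number of minimal components with about $an$ variables and excess $r$ by $e^{S_c(a)n+o(n)}n^{-r}$. Theorem 2 shows that this bound is attained, even with a prescribed kernel. Corollary 1 deduces the limits stated above. Section 5 lists open problems, and the appendix proves a lemma on augmenting paths.

## 2 Matching representation of implication digraphs

### 2.1 The minimal kernels

**Definition 4.** For a word $w\in\{0,1\}^r$, the kernel $\mathcal K(w)$ has $r$ *hubs* on disjoint sets of variables. If $w_i=0$, the $i$th hub is a single literal $x_i=x_i'$. If $w_i=1$, it is an implication $x_i\to x_i'$. The remaining implications are
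$$
x_i'\to x_{i+1},\quad x_{i+1}'\to x_i\quad(1\le i<r),\qquad \bar x_r\to x_1,\quad x_r'\to\bar x_1'.
$$
A *subdivision* replaces implications by chains of implications through new variables. When $r=1$, the last two implications must be subdivided.

The kernel $\mathcal K(w)$ has excess $r$ and at most $3r$ clauses. It is cubic exactly when $w=1^r$.

**Lemma 1 (Abbasizanjani and Kullmann).** Up to renaming and negating variables, the minimal contradictory components of excess $r$ are the subdivisions of the kernels $\mathcal K(w)$ with $w\in\{0,1\}^r$. A cyclic shift of $w$ gives an isomorphic kernel.

*Proof.* That every minimal component has this form is proved in [1]; see Section 1.1 and Corollary 9.15 there for $r\ge2$, and Section 6 for $r=1$. We check the other statements.

Setting $x_{r+1}=\bar x_1'$ and $x_{r+1}'=\bar x_1$ turns $\mathcal K(w)$ into the kernel of the shifted word. The kernel is unsatisfiable because $x_1$ and $\bar x_1$ imply each other.

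By the cyclic symmetry, minimality needs checking for only three clauses. Without $\bar x_r\to x_1$, set all $x_i,x_i'$ false. Without $x_r'\to\bar x_1'$, set them all true. Without $x_1\to x_1'$, set only $x_1$ true. Subdivision preserves minimal unsatisfiability. ∎

We write $\xi_w(I)$ for the part of $\xi_r(I)$ with kernel $\mathcal K(w)$.

### 2.2 Path systems as matchings

For a formula $F$, let $\Gamma(F)$ be the graph on the $2n$ literals with a *proper edge* $\{x,y\}$ for each clause $x\vee y$ and a *variable edge* $\{x,\bar x\}$ for each variable. For a digraph $D$, let $\Gamma(D)$ have vertices $v^+$ and $v^-$, a proper edge $u^+v^-$ for each arc $uv$, and variable edges $v^+v^-$.

The *length* $\ell(M)$ of a matching $M$ is its number of proper edges, and its *defect* is $d(M)=n-|M|$. The proper edges of $M$ form disjoint paths and cycles of $F$ or $D$, with at most $d(M)$ paths. Conversely, a system of $j$ nontrivial paths becomes a matching of defect $j$ when we add the variable edges that it does not touch.

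Let $\mathcal M(I,\delta)$ be the number of matchings with $\ell(M)\in nI$ and $d(M)\le\delta n$.

## 3 Generating functions and sprinkling techniques

Throughout this section $c>1$. In Lemmas 2 and 3, the graph is either $\Gamma(F(c))$ or $\Gamma(D(c))$.

### 3.1 The generating function of matchings

For $y,t>0$ put
$$
Z(y,t)=\sum_M y^{\,n-\ell(M)-d(M)}\,t^{\,2d(M)} .
$$
Thus $y$ marks variable edges and $t$ marks uncovered vertices.

**Lemma 2.** In both models, $n^{-1}\log Z(y,t)$ converges in probability to the same constant $\Phi_c(y,t)$. Moreover $\Phi_c(y,t)\downarrow U_c(y)$ as $t\downarrow0$.

*Proof.* Both graphs converge locally in probability to the same tree, in which each vertex has one variable edge and a Poisson$(c)$ number of new proper edges.

Give variable edges weight $\sqrt y$ and proper edges weight $1$. By Heilmann and Lieb [13], $Z=\prod_{i=1}^{2n}(t^2+\theta_i^2)^{1/2}$, where the $\theta_i$ are real and bounded in terms of $y$ and the maximum degree. By Godsil [11], $\sum_i\theta_i^k$ is the sum, over vertices $v$, of the weights of the closed walks of length $k$ at the root of the tree of self-avoiding paths from $v$.

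Fix $z$ with $|z|^2=y$, and let
$$
\mathbf A=\begin{pmatrix}0&A_n-z\\(A_n-z)^*&0\end{pmatrix}.
$$
The matrix $A_n$ has a bounded expected number of nonzero diagonal entries. Apart from these, $\mathbf A$ is the weighted adjacency matrix of $\Gamma(D(c))$ with phases on the variable edges. Phases cancel along closed walks in a tree.

Deleting one proper edge changes $\log Z$ by at most $\log(1+t^{-2})$. It changes $\log|\det(\mathbf A+it)|$ by at most $2\log(1+t^{-1})$. We may therefore delete the proper edges at vertices of large degree, and then approximate $\log(t^2+x^2)$ by polynomials on a compact interval. After division by $n$, both quantities have the same limit, namely
$$
\Phi_c(y,t)=\int\log(t^2+\sigma^2)\,d\pi_{c,z}(\sigma).
$$

Let $t\downarrow0$, apply (1.1), and average over the circle $|z|^2=y$. This gives $\Phi_c(y,0+)=U_c(y)$ for almost every $y$. The left side is monotone in $y$ and the right side is continuous, so equality holds for every $y$. ∎

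### 3.2 Matchings of a given length

**Lemma 3.**

1. For every closed interval $I\subseteq[0,1]$ and $\varepsilon>0$ there is $\delta>0$ such that whp $\mathcal M(I,\delta)\le e^{(S+\varepsilon)n}$, where $S=\max(\max_IS_c,-1)$.
2. Let $a\in[0,\alpha(c)]$. Then $S_c(a)\ge0$, and for all $\varepsilon,\delta>0$, whp $\mathcal M([a-\varepsilon,a+\varepsilon],\delta)\ge e^{(S_c(a)-\varepsilon)n}$.

*Proof.* (1) Let $t\le1$. A matching with $|\ell/n-a|\le\eta$ and $d\le\delta n$ contributes at least
$$
y^{(1-a)n}e^{-(\eta+\delta)n|\log y|}t^{2\delta n}
$$
to $Z(y,t)$. For each $a\in I$, choose first $y$ by the second identity in (1.2), then $t$ by Lemma 2, and then $\eta$ and $\delta$. Finitely many of the resulting intervals cover $I$.

(2) Suppose first that the circle $|z|^2=y$ has no $\nu_c$-mass. Then $a_y=\nu_c(|z|^2>y)$ is the unique maximiser in (1.2). For each fixed $t\le1$, whp $Z(y,t)\ge e^{U_c(y)n-o(n)}$.

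The graph has $O(n)$ edges, so matchings of defect above $\delta n$ contribute at most $C^nt^{2\delta n}$. This is negligible for small $t$. Every other matching contributes at most $y^{n-\ell}e^{\delta n|\log y|}$. By part 1, applied to short intervals, those with $\ell/n$ outside a given neighbourhood of $a_y$ are negligible once $\delta$ is small. This proves the lower bound at $a_y$. The count is then at least one, so part 1 gives $S_c(a_y)\ge0$.

By continuity, both claims hold on the closure of the set of all $a_y$. This closure contains $0$ and $\alpha(c)$, so concavity gives $S_c\ge0$ on $[0,\alpha(c)]$. Each of its gaps $(a_1,a_2)$ comes from an atom of $|z|$, and $S_c$ is affine on it.

Let $a$ lie in such a gap. Take matchings $M_1,M_2$ of small defect and of lengths close to $a_1n$ and $a_2n$. List the edges of $M_1\triangle M_2$ component by component, in order along each component, by a rule depending only on this set. Exchange an initial part of the list between $M_1$ and $M_2$, so that the first gets exactly $\lfloor an\rfloor$ proper edges. Deleting at most four edges then restores two matchings.

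This operation is $n^{O(1)}$-to-one and increases the total defect by at most four. The second new matching has length close to $(a_1+a_2-a)n$, and part 1 bounds the number of such matchings. Since $S_c(a_1)+S_c(a_2)=S_c(a)+S_c(a_1+a_2-a)$, the lower bound at $a$ follows. ∎

Sprinkling uses up part of the density, so we need to know that a small decrease in $c$ costs little.

**Lemma 4.**

1. We have $\alpha(c)>0$, and $S_c>0$ on $(0,\alpha(c))$.
2. Let $a\in[0,\alpha(c)]$ and $0<\varepsilon<1$. For every $c'<c$ close enough to $c$, there is $a'\in[0,\alpha(c')]$ with $|a'-a|\le\varepsilon$ and $S_{c'}(a')\ge S_c(a)-\varepsilon$.

*Proof.* (1) Let $1<c'<c$. Whp $D(c')$ has a path with $k=\lfloor bn\rfloor$ arcs, for some $b>0$. One may take $b$ of order $(c'-1)^2$ when $c'$ is near $1$ [16].

Obtain $D(c')$ from $D(c)$ by keeping each arc with probability $c'/c$. If $D(c)$ has fewer than $\frac12(c/c')^k$ paths with $k$ arcs, then with probability at least $\frac12$ none of them survives. So whp it has at least that many, and Lemma 3(1) gives
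$$
S_c(b)\ge b\log(c/c')>0. \tag{3.1}
$$
The claim follows from concavity and Lemma 3(2).

(2) Use the same coupling, and take the matchings of $\Gamma(D(c))$ supplied by Lemma 3(2). Deleting the arcs outside $D(c')$ increases each defect by at most $2(c-c')n$, whp.

By Lemma 7 in the appendix, each resulting matching is within distance $\eta n$ of a matching of $\Gamma(D(c'))$ with defect at most $\delta'n$. Here $\eta$ is as small as we like if $c-c'$ and the initial defect are small, and $\delta'>0$ may be chosen after $c'$. The whole map is at most $e^{\varepsilon n/3}$-to-one when $\eta$ and $c-c'$ are small. Now apply Lemma 3(1) to $D(c')$. ∎

### 3.3 Gluing paths

**Lemma 5.** Fix $\gamma>0$, and let $h\to\infty$ be an integer with $h\le\log n$. Let $P$ be a path system with at most $n/h^2$ paths. With probability at least $1-e^{-\sqrt n}$, the formula $P\cup F(\gamma)$ contains a path that uses only variables of $P$ and is within distance $O(nh^{-1/8})$ of $P$.

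*Proof.* Cut the paths into pieces of $h$ literals, discarding the remainders. Draw an arc from one piece to another if $F(\gamma)$ has an implication from one of the last $\lceil h^{3/4}\rceil$ literals of the first to one of the first $\lceil h^{3/4}\rceil$ literals of the second. These arcs are independent and have probability at least $\gamma h^{3/2}/3n$.

Put $q=\lceil nh^{-9/8}\rceil$. The probability that there are two disjoint sets of $q$ pieces with no arc from the first to the second is at most
$$
4^{n/h}\exp(-\gamma nh^{-3/4}/3)\le e^{-\sqrt n}.
$$
A digraph without two such sets has a directed path missing at most $2q$ vertices, by the depth-first search lemma of Ben-Eliezer, Krivelevich and Sudakov [4]. Follow this path through the pieces. It differs from $P$ in $O(qh+nh^{-1/4})$ clauses. ∎

### 3.4 From entropy to cycles

We state the main tool in an abstract form. In the application, $A$ is a set of beginnings of short paths and $B$ is a set of endings. A bijection $A\to B$ records how a path system joins them.

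Let $|A|=|B|=N$ and $G\subseteq B\times A$. For $a\in A$ and $j\in\{0,1\}$, let $\Pi_j(a)\subseteq A\times B$. Fix an integer $K$ and a binary sequence $w_1,w_2,\dots$

**Definition 5 (Routes and chains).** Let $\tau:A\to B$ be a bijection. A *route* is a sequence $a_1,\dots,a_l$ of distinct elements of $A$, with $2\le l\le K$, such that $(\tau(a_i),a_{i+1})\in G$ for $i<l$. Its *ends* are the pair $(a_1,\tau(a_l))$.

A *chain of length $q$* consists of disjoint routes $R_1,\dots,R_q$ and elements $v_1,\dots,v_q\in A$ such that:

- $v_1$ lies on no route, and $v_{i+1}\in R_i$ for $i<q$;
- the ends of $R_i$ belong to $\Pi_{w_i}(v_i)$ for each $i$.

**Lemma 6.** Let $K\to\infty$ with $K\le\log N$. Let $\mathcal Q$ be a nonempty set of bijections $A\to B$ under which each element has at most $\Delta$ images. Suppose that $G$ and the sets $\Pi_j(a)$ are independent, and that:

- $G$ contains each pair independently with probability at least $K^2/N$;
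- each $\Pi_j(a)$ contains the entries of a list of independent uniform elements of $A\times B$, whose length is independent of the entries and is at least $2K^5$ with probability at least $1-1/K$.

Then, with probability $1-O(K^{-1/2})$, some $\tau\in\mathcal Q$ has a chain of length at least
$$
\frac{\log|\mathcal Q|}{\log(N\Delta^2)}-O\!\left(\frac N{\sqrt K}\right).
$$
The implied constants are absolute.

*Proof.* Take independent unit exponential variables $E(b,a)$ such that $(b,a)\in G$ whenever $E(b,a)\le K^2/N$.

**A reference experiment.** We reveal pairs $(a,\tau(a))$ one at a time. The revealed sequence is the *history* $\mathcal H$, and $\mathcal Q_{\mathcal H}$ is the set of bijections consistent with it.

The pairs are revealed in *runs*. A run begins at a uniformly chosen unused $a_1$. At step $i$, choose $b_i$ as the image of $a_i$ under a uniform member of $\mathcal Q_{\mathcal H}$, and append $(a_i,b_i)$ to $\mathcal H$. The *surprise* of the step is the resulting decrease of $\log|\mathcal Q_{\mathcal H}|$. Then proceed as follows.

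- If $i\ge2$ and the total surprise of the run is at least $\log N$, the run ends and is *complete*.
- Otherwise, if $i=K$, the run ends and is *incomplete*.
- Otherwise, $a_{i+1}$ is the unused element that minimises $E(b_i,\cdot)$.

New runs are started as long as at least $N/K+K$ elements of $A$ are unused. So at least $N/K$ elements are available at every step. Given the history, the rows $E(b,\cdot)$ of the unused $b$ are still independent unit exponentials.

**The number of runs.** Given the past, the surprise of a step exceeds $\log\Delta+x$ with probability at most $e^{-x}$. The sum over all steps of the overshoots above $\log\Delta$ therefore has mean at most $N$. It is at most $N\sqrt K$ with probability at least $1-K^{-1/2}$.

Apart from these overshoots, each run has surprise at most $\log(N\Delta^2)$. At the end, $|\mathcal Q_{\mathcal H}|\le N^{N/K+K}$. Hence, with this probability, the number $T$ of runs satisfies
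$$
T\ge\frac{\log|\mathcal Q|}{\log(N\Delta^2)}-O(N/\sqrt K). \tag{3.2}
$$

**Complete runs have well spread ends.** Let $\mathcal H$ be the history before a run $R$, and let $Y$ be the last element $b_l$ of $R$. Let $\kappa$ be the conditional law of $(a_1,Y)$ given $E$ and $\mathcal H$. We claim that
$$
\mathbb E\big[\kappa(a_1,Y)\,\mathbf 1_{R\text{ complete}}\mid\mathcal H\big]\le 3K^4/N^2. \tag{3.3}
$$

Let $R'$ be an independent copy of $R$ given $E$, $\mathcal H$ and $a_1$, with last element $Y'$. Each value of $a_1$ has probability at most $K/N$. So it suffices to show that $\mathbb P(R\text{ complete},\,Y'=Y\mid\mathcal H)\le3K^3/N$.

Given $E$, $\mathcal H$, $a_1$ and a complete run $R$, the probability that $R'=R$ is the exponential of minus its surprise. This is at most $1/N$.

To treat the case $R'\ne R$, generate the two runs from independent uniform $\tau,\tau'\in\mathcal Q_{\mathcal H}$, and condition on these bijections. The runs first differ at a step $i$ with $a_i=a_i'$ and $b_i\ne b_i'$. From there, follow $R$ to its end and then follow $R'$. Stop as soon as the two continuations share an element of $B$, which must happen if $Y=Y'$.

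Until we stop, each step reads a new row of $E$. The next element of $B$ is then uniform on a set of size at least $N/K$, and at most $K$ of its values make us stop. There are at most $2K$ steps, so we stop with probability at most $2K^3/N$. This proves (3.3).

**Steering a run.** Suppose that a run is given a *site* $v\in A$ and a type $j$, where $\Pi_j(v)$ has not been examined before. Take a new array $E^*$ of unit exponentials indexed by $A\times B$. The set $\{E^*\le K^5/N^2\}$ is distributed as the set of entries of a uniform list of Poisson$(K^5)$ length. We can therefore couple it to lie in $\Pi_j(v)$ with probability $1-O(1/K)$.

Let $(a_1,Y)$ be the pair that minimises $E^*/\kappa$. Then draw the run from its reference law given $E$, $\mathcal H$ and this pair. This is the exponential race used for channel simulation by Li and El Gamal [18].

The minimiser has law $\kappa$, and the minimum is a unit exponential $X$ independent of it. Steering therefore leaves the joint law of $E$ and the history unchanged, and $E^*(a_1,Y)=\kappa(a_1,Y)X$.

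Call a steered run *successful* if it is complete, all its pairs $(b_i,a_{i+1})$ lie in $G$, and $(a_1,Y)\in\Pi_j(v)$. Each pair $(b_i,a_{i+1})$ lies outside $G$ with probability at most $e^{-K}$. By (3.3) and Markov's inequality, the run is complete with $E^*(a_1,Y)>K^5/N^2$ with probability at most $3/K$.

There are at most $N$ runs, and at most $N/K$ of them are incomplete. So the number $f$ of unsuccessful steered runs has mean $O(N/K)$. Hence $f\le N/\sqrt K$ with probability $1-O(K^{-1/2})$.

**Choosing the sites.** Keep a stack of sites, each labelled with a depth.

- If the stack is empty, make an unsteered run and push its elements $a_1,a_2$ with depth $1$.
- Otherwise pop the top site, of depth $i$ say, and steer a run at it with type $w_i$. If the run is successful, push its elements $a_1,a_2$ with depth $i+1$.

No site is used twice. A site of depth $q+1$ is reached by a chain of length $q$, for every $\tau$ consistent with the final history. By induction, the $k$th entry from the bottom has depth at least $k-1$. The final height of the stack is at least $T-2f$. So there is a chain of length at least $T-2f-2$, and (3.2) completes the proof. ∎

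## 4 Extracting the asymptotics

In this section $c>1$ is fixed, $m/n\to c$, and all counts refer to $F_{n,m}$. They can only increase when clauses are added.

### 4.1 The cost of the excess

**Theorem 1.** Let $I\subseteq[0,1]$ be a closed interval, let $S=\max_IS_c$, and let $\varepsilon>0$. Whp,
$$
\xi_r(I)\le e^{(S+\varepsilon)n}\,n^{-r}\qquad\text{for all }r\ge1.
$$
In particular, if $I\subset(\alpha(c),1]$, then whp all these counts vanish.

*Proof.* We may work in $F=F(c)$, with $p$ chosen so that whp $F\supseteq F_{n,m}$. We may also replace $S$ by $\max(S,-1)$ and assume $\varepsilon<1$, since the counts are integers.

By Lemma 1, there are at most $2^r\binom{k+3r}{3r}$ isomorphism types with $k$ variables and excess $r$. Consequently
$$
\mathbb E\,\xi_r\le\sum_{k\le n}2^{k+4r}(2n)^kp^{k+r}\le n(4c)^n(16p)^r .
$$
For a large constant $C$, whp there is therefore no minimal component with $r>Cn/\log n$. For smaller $r$, the number of types is $e^{o(n)}$.

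Fix one of these types $H$, with $k\in nI$. Delete the $e\le6r$ clauses that contain a kernel variable. What remains is a system of $j=e-r$ paths, some of them single literals. Any given set $P$ of clauses arises in this way from at most $(2n)^j$ copies of $H$ in the complete formula, because the copy is determined by $P$ and the first literal of each path.

Let $I'$ be a small closed neighbourhood of $I$ in $[0,1]$, and let $\mathcal E$ be the event $\mathcal M(I',\delta)\le e^{(S+\varepsilon/3)n}$. By Lemma 3(1) and upper semicontinuity, we can choose $I'$ and $\delta$ so that $\mathcal E$ holds whp.

The event $\mathcal E$ is decreasing. Harris's inequality gives, for a copy $H'$ with path system $P$,
$$
\mathbb P(H'\subseteq F,\ \mathcal E)\le p^e\,\mathbb P(P\subseteq F,\ \mathcal E).
$$
Each such $P\subseteq F$ gives a different matching counted by $\mathcal M(I',\delta)$. The expected number of copies of $H$ on $\mathcal E$ is therefore at most
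$$
(2np)^j\,p^r\,e^{(S+\varepsilon/3)n}\le n^{-r}e^{(S+\varepsilon/3)n+o(n)}.
$$
Sum over the types, apply Markov's inequality, and take a union bound over $r$. ∎

### 4.2 Components with a prescribed kernel

**Theorem 2.** Let $I\subseteq[0,1]$ be a closed interval such that $I\cap[0,\alpha(c)]$ has positive length. Then $S=\max_IS_c>0$. Let $0<\varepsilon<S$ and put $r_*=(S-\varepsilon)n/\log n$.

1. For every deterministic sequence of words $w=w(n)$ with lengths $r=r(n)\in[1,r_*]$, whp
$$\xi_w(I)\ge e^{(S-\varepsilon)n}\,n^{-r}.$$
2. For the cubic kernels $w=1^r$, whp this bound holds simultaneously for all $1\le r\le r_*$.

*Proof.* Positivity of $S$ follows from Lemma 4(1). Let $w_1,w_2,\dots$ be the periodic repetition of $w$ in case 1, and the sequence of ones in case 2. We prove the bound for $\mathcal K(w_1\cdots w_r)$ simultaneously for all periods $r\le r_*$ of this sequence.

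Put $\eta=\varepsilon/4$. By Lemma 4, there are $c'\in(1,c)$ and $a'>0$ in the interior of $I$ such that $S':=S_{c'}(a')\ge S-\eta$. Put $\gamma=(c-c')/5$. Take independent formulae $F_0$, distributed as $F(c')$, and $F_1,\dots,F_4$, distributed as $F(\gamma)$. Their union can be coupled to lie in $F_{n,m}$ whp.

Write $\lambda=\log n$ and
$$
L=\lceil\lambda^{0.95}\rceil,\qquad \omega=\lceil\lambda^{0.9}\rceil,\qquad K=\lceil\lambda^{0.15}\rceil .
$$
Whp $F^*=F_0\cup F_1$ has $O(n)$ clauses, and each variable occurs in at most $\lambda$ of them. Whp at most $\sqrt n$ variables lie within distance $2L$ of a cycle of length at most $2L$ in its underlying multigraph. This follows from the first moment, since $\lambda^{O(L)}=n^{o(1)}$.

**Step 1: many long paths.** By Lemma 3(2) and a diagonal argument, whp $\Gamma(F_0)$ has $e^{S'n-o(n)}$ matchings of length $a'n+o(n)$ and defect $o(n)$. Each of them has $o(n)$ cycles. Delete one clause from each cycle and apply Lemma 5 with $F_1$.

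By Markov's inequality, whp this succeeds for at least half of the matchings. Each resulting path comes from $e^{o(n)}$ of them. So $F^*$ has $e^{S'n-o(n)}$ paths with $a'n+o(n)$ literals.

**Step 2: segments and bijections.** In each path, set aside the last $\lceil n\lambda^{-0.01}\rceil$ literals as a *reserve*. Cut the rest into $N\sim a'n/L$ *segments* of $L$ literals, discarding the remainder. In a segment, call the first $\omega$ literals its *head*, the next $3\omega$ its *neck*, and the last $\omega$ its *tail*.

Record the reserve, the set $A$ of beginnings (heads with their necks), and the set $B$ of tails. The number of possible records is at most
$$
2n^2\,\lambda^{\lceil n\lambda^{-0.01}\rceil}\binom{2n}{N}^2\lambda^{5\omega N}=e^{o(n)}.
$$
Keep only the paths with the most frequent record. Each of them defines a bijection $\tau:A\to B$.

Two different segments with the same beginning and tail create a cycle of length at most $2L$ near that beginning. So $\tau$ determines all but $\sqrt n$ segments, and it comes from $e^{o(n)}$ paths. We obtain a set $\mathcal Q^*$ of $e^{S'n-o(n)}$ bijections, under which each element has at most $\Delta=\lambda^L=n^{o(1)}$ images.

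For each $\tau\in\mathcal Q^*$, fix one path system $P_\tau\subseteq F^*$ consisting of its segments and the reserve. These systems are distinct.

**Step 3: a chain of cycles.** Put $(b,a)\in G$ if $F_2$ has an implication from the tail $b$ to the head of $a$. This has probability of order $\omega^2/n$, which is of order $\lambda^{0.85}/N$ and exceeds $K^2/N$.

Divide each neck into $\omega$ single literals, the candidate hubs of type $0$, and $\omega$ pairs of consecutive literals, the candidate hubs of type $1$. Write $x$ and $x'$ for the first and last literal of a candidate.

Call a candidate *active* if $F_2$ has an implication from some tail to $x$ and an implication from $x'$ to some head. This has probability of order $(\omega N/n)^2$, that is, of order $\lambda^{-0.1}$. For an active candidate, choose one implication of each kind uniformly. The corresponding head and tail form a uniform element of $A\times B$.

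Let $\Pi_j(a)$ be the set of pairs obtained from the candidates of type $j$ in $a$. The list has binomial length with mean of order $\lambda^{0.8}$, which is much larger than $K^5$. All these objects depend on disjoint sets of clauses, so the hypotheses of Lemma 6 hold.

Fix $\sigma\in(\eta,S')$ and a set $\mathcal Q\subseteq\mathcal Q^*$ of size $\lceil e^{\sigma n}\rceil$, chosen before $F_2$ is exposed. We have $\log(N\Delta^2)\sim\log n$ and $N/\sqrt K=o(n/\log n)$. So with probability $1-o(1)$, some $\tau\in\mathcal Q$ has a chain of length $(\sigma-o(1))n/\log n$.

In the formula, this chain has the following form. The route $R_i$ is attached to a hub $X_i$ of type $w_i$ in the neck of $v_i$. Write $x_i$ and $x_i'$ for the first and last literal of $X_i$. Together, $R_i$ and $X_i$ form a cycle $C_i$, which enters each segment of $R_i$ in its head and leaves it in its tail. Thus $C_i$ contains $X_i$ and $X_{i+1}$. Consecutive cycles meet exactly in $X_{i+1}$, and other pairs of cycles share no variable.

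**Step 4: the contradiction.** Let $r\le(\sigma-\eta)n/\log n$ be a period, and put $g=\lceil\sqrt n\rceil$. Keep the first $r+g$ routes and the segment of $v_1$. Apply Lemma 5, with $F_3$ and $h=\lfloor\lambda^{0.4}\rfloor$, to the other segments and the reserve. This gives a path $W$ within distance $O(n\lambda^{-0.05})$ of them. Because of the reserve, $W$ has at least $n\lambda^{-0.01}/2$ literals.

Split $W$ into halves $W_1$ and $W_2$. The *start* and the *end* of a half are its first and last $\lceil n/\lambda\rceil$ literals. Call an index $i\le r+g$ *good* if $F_4$ has implications

- from $\bar x_i$ to the start of $W_1$, and from the end of $W_1$ to $x_i$;
- from $x_i'$ to the start of $W_2$, and from the end of $W_2$ to $\bar x_i'$.

Indices are good independently, each with probability at least $(\gamma/3\lambda)^4$. Among the sets $\{i+1,i+r\}$ with $0\le i\le g$, at least $g/2$ are pairwise disjoint. So, except with probability $e^{-n^{1/3}}$, there is such an $i$ for which both $i+1$ and $i+r$ are good.

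Let $H$ consist of:

- the hubs $X_{i+1},\dots,X_{i+r}$ and the cycles $C_{i+1},\dots,C_{i+r-1}$;
- implications leading from $\bar x_{i+r}$ to $x_{i+1}$ along $W_1$;
- implications leading from $x'_{i+r}$ to $\bar x'_{i+1}$ along $W_2$.

Then $H$ is a subdivision of $\mathcal K(w_{i+1}\cdots w_{i+r})$. By periodicity and Lemma 1, it is a minimal contradictory component with kernel $\mathcal K(w_1\cdots w_r)$.

The distance from $H$ to $P_\tau$ is $O(\omega N+gKL+n\lambda^{-0.05})=o(n)$. In particular, $H$ has $a'n+o(n)$ variables and is counted in the interval $I$. The failure probabilities in this step are small enough for a union bound over $r$.

**Step 5: counting.** Choose $e^{(S'-\sigma)n-o(n)}$ disjoint subsets of $\mathcal Q^*$, each of size $\lceil e^{\sigma n}\rceil$. By Markov's inequality, whp Steps 3 and 4 succeed for at least half of them. A given $H$ is within distance $o(n)$ of only $e^{o(n)}$ systems $P_\tau$. Hence, for every period $r\le(\sigma-\eta)n/\log n$,
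$$
\xi_{w_1\cdots w_r}(I)\ge e^{(S'-\sigma)n-o(n)}.
$$

Apply this to the finitely many values $\sigma=2\eta,3\eta,\dots$ not exceeding $S'-\eta$. For each $r\le r_*$, one of them satisfies $\sigma-2\eta\le r\log n/n\le\sigma-\eta$. For that value, the logarithm of the count is at least $(S-3\eta)n-r\log n-o(n)$, as required. ∎

### 4.3 Number, excess and size

**Corollary 1.** Let $c>1$ be fixed, $m/n\to c$, and $0<\varepsilon<s(c)$. Whp the following hold in $F_{n,m}$.

1. The number of minimal contradictory components satisfies $|\log\xi-s(c)n|\le\varepsilon n$.
2. Every excess $1\le r\le(s(c)-\varepsilon)n/\log n$ occurs, and $|\log\xi_r-(s(c)n-r\log n)|\le\varepsilon n$ for all these $r$. No excess above $(s(c)+\varepsilon)n/\log n$ occurs.
3. The largest number of variables in a minimal component is within $\varepsilon n$ of $\alpha(c)n$.
4. All but an exponentially small fraction of the minimal components have excess at most $\varepsilon n/\log n$, and have between $(\nu_c(|z|>1)-\varepsilon)n$ and $(\nu_c(|z|\ge1)+\varepsilon)n$ variables.

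*Proof.* For parts 1 and 2, apply Theorems 1 and 2 with $I=[0,1]$. For part 3, apply them to the intervals with left endpoints just above and just below $\alpha(c)$.

The maximisers of $S_c$ form the interval $[\nu_c(|z|>1),\nu_c(|z|\ge1)]$. By Theorem 1, the components excluded in part 4 number at most $e^{(s(c)-\eta)n}$ for some $\eta>0$. Part 1, with a smaller $\varepsilon$, finishes the proof. ∎

**Remark 1.** As $c\downarrow1$, we have $s(c)=\Theta((c-1)^3)$. The lower bound is (3.1) with $c'=(1+c)/2$.

For the upper bound, let $\theta$ be as in the appendix. By the second step there, a matching of $\Gamma(D(c))$ with small defect is close to one whose arcs lie in the giant strong component. That component has $(c-1)\theta^2n+o(n)$ more arcs than vertices [20]. A set of its arcs is determined by its few vertices of odd degree and by an element of the cycle space. Hence $s(c)\le(c-1)\theta^2\log2$, and $\theta\sim2(c-1)$.

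By contrast, $\mathbb E\,\xi_1$ in $F(c)$ has exponential rate
$$
\max_a\int_0^a\log(c(1-u))\,du=\log c-1+1/c\sim(c-1)^2/2.
$$
Near the threshold, the mean of $\xi$ is therefore exponentially larger than its typical value.

## 5 Conclusions and open problems

Just below the window, the kernels that typically occur are cubic [8]. At every fixed density above the threshold, the exponential rate of a prescribed minimal kernel depends only on its excess. The constants are expressed through $\nu_c$, for which no closed form is known. Our error terms $e^{o(n)}$ leave several finer questions open.

A first moment calculation gives the components of excess $r$ a relative weight of the form $(Cn^2/r^3)^r$. This suggests the following problem, towards which we have only proved the bound $o(n/\log n)$.

**Problem 1.** Does a uniformly chosen minimal contradictory component have excess of order $n^{2/3}$?

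Theorem 2(1) treats one kernel at a time, and its failure probability is too large for a union bound over all kernels.

**Problem 2.** Whp, do all minimal kernels of excess at most $(s(c)-\varepsilon)n/\log n$ occur in the same formula?

**Problem 3.** What are the asymptotics of $\log\xi$ and of the largest excess when $m=n(1+\mu n^{-1/3})$, with $\mu\to+\infty$ and $\mu=o(n^{1/3})$?

## Appendix A. Repairing nearly perfect matchings

Let $\theta=\theta(c)>0$ solve $1-\theta=e^{-c\theta}$. The *out-set* of a vertex is the set of vertices that it reaches, and its *in-set* is the set of vertices that reach it.

Karp [15] proved that the following holds whp in $D(c)$. Every out-set and every in-set has size either $O(\log n)$ or $\theta n+o(n)$. The vertices for which both are large form a strong component $\mathcal G$ of size $\theta^2n+o(n)$.

**Lemma 7.** Let $J\subset(1,\infty)$ be compact and let $\varepsilon>0$. There is $\delta>0$ with the following property. For every $c\in J$ and $\delta'>0$, whp every matching of $\Gamma(D(c))$ with defect at most $\delta n$ is within distance $\varepsilon n$ of a matching with defect at most $\delta'n$.

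*Proof.* All constants below depend only on $J$.

**Step 1: no small separators.** We claim that for each sufficiently small fixed $x>0$, whp there is no partition $\mathcal G=X\cup Y\cup U$ such that
$$
|X|,|Y|\ge xn,\qquad |U|\le x^9n,\qquad\text{and no arc leads from }X\text{ to }Y. \tag{A.1}
$$

Choose $C$ so that, for small $\eta$, we have $1-e^{-cu}-u\ge3\eta$ on $[C\eta,\theta-C\eta]$. Put $\eta=x/5C$. Write $D(c)=D_1\cup D_2$, where $D_1$ is distributed as $D(c-\eta)$ and $D_2$ is independent with arc probability at least $\eta/n$.

Fix a set $U'$ of at most $2\eta^3n$ vertices. Explore $D_1-U'$ in the usual way [10, 15]: reveal the out-neighbours of one discovered vertex per step, and restart at a new vertex when none is waiting. Allow loops, which do not affect reachability.

The number of vertices hit in the first $i=un$ steps is binomial, with mean at least $(1-e^{-cu}-2\eta)n$. By Hoeffding's inequality, except with probability $ne^{-2\eta^2n}$, it exceeds $i$ for all $u\in[C\eta,\theta-C\eta]$. Then there is no restart in this range, so some vertex reaches at least $(\theta-3C\eta)n$ vertices. Call such a vertex *rich*.

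There are only $\exp(O(\eta^3\log(1/\eta))n)$ sets $U'$, so whp $D_1-U'$ has a rich vertex for all of them. It follows that $D_1-U$ has at least $\eta^3n$ rich vertices whenever $|U|\le\eta^3n$, since otherwise we could delete those too. The same holds in the reversed digraph.

For a fixed $U$, except with probability $e^{-\eta^7n/2}$, the digraph $D_2$ has an arc from a vertex that is rich in the reversal of $D_1-U$ to a vertex $v$ that is rich in $D_1-U$. By a union bound, whp this holds for every $U$ with $|U|\le\eta^8n$. This includes all $U$ with $|U|\le x^9n$, when $x$ is small.

In $D(c)-U$, both the in-set and the out-set of $v$ have size at least $(\theta-3C\eta)n$. By Karp's theorem $v\in\mathcal G$, and each of these two sets misses at most $4C\eta n<xn$ vertices of $\mathcal G$. So there is a path from $X$ to $Y$ avoiding $U$. It stays inside the strong component $\mathcal G$, which rules out (A.1).

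**Step 2: moving into the giant component.** Let $\theta_h$ be the probability that a Poisson$(c)$ branching process has more than $h$ individuals. Then $\theta_h\downarrow\theta$ uniformly on $J$. By local convergence, only $(\theta_h^2-\theta^2+o(1))n$ vertices outside $\mathcal G$ have both in-set and out-set larger than $h$.

Let $M$ have defect at most $\delta n$. Any other vertex outside $\mathcal G$ that meets a proper edge of $M$ lies within $h$ steps of an end of one of its paths, or on a cycle of length at most $h$. There are at most $2h\delta n+o(n)$ such vertices.

Delete the proper edges of $M$ that meet vertices outside $\mathcal G$, and add the variable edges at all vertices outside $\mathcal G$. The distance moved and the new defect are both at most $\delta_1n$. We can make $\delta_1$ as small as we like by choosing first $h$ and then $\delta$.

**Step 3: augmenting.** Consider a matching inside $\mathcal G$ with defect $j\ge\beta n$, and put $x=\beta^{1/10}$. We grow alternating layers as in [14].

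Let $X_0$ be the set of $v\in\mathcal G$ with $v^+$ uncovered. Let $\partial X_i$ be the set of out-neighbours of $X_i$ in $\mathcal G\setminus X_i$. If some $v\in X_i\cup\partial X_i$ has $v^-$ uncovered, there is an augmenting path with at most $2i+1$ edges. Otherwise, let $X_{i+1}$ consist of $X_0$ and the vertices $u$ such that $u^+$ is matched to one of these $v^-$. Then
$$
X_i\subseteq X_{i+1},\qquad |X_{i+1}|=|X_i|+|\partial X_i|+j .
$$

Every step adds at least $\beta n$ vertices. By Step 1, a step adds at least $x^9n$ vertices while $xn\le|X_i|\le|\mathcal G|-2xn$. So an augmenting path is found within $O(x/\beta+x^{-9})=O(\beta^{-9/10})$ steps.

Reducing the defect from $2\beta n$ to $\beta n$ therefore changes $O(\beta^{1/10})n$ edges. Do this for $\beta=\delta_1/2,\delta_1/4,\dots$, until $\beta\le\delta'$. Step 1 is needed for only finitely many values of $x$. The total distance is $O(\delta_1^{1/10})n$, which is at most $\varepsilon n$ when $\delta_1$ is small. ∎
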